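# The Minimum Width of Neural Networks for Piecewise Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Every continuous piecewise quadratic (PWQ) function on a polyhedral partition of a polytope in $\mathbb R^n$ can be represented exactly by a neural network (NN) whose input consists of the $d=n(n+3)/2$ monomials of degree one and two. Teichrib and Schulze Darup achieve this with rectified linear units (relu) and width $d+3$. We determine the smallest width that suffices for all such functions, for feed-forward NNs with this input, arbitrary depth, and no skip connections. For relu activation, it is $d+1$ if $n\ge2$ and $d=2$ if $n=1$. For maxout activation with any fixed number $p\geq2$ of channels, it is $d$. The lower bounds hold for optimal value functions of linear model predictive control (MPC) with horizon one and sufficiently many inputs. We also construct differentiable value functions for which narrow NNs must be large. One has a relu NN of width $d+2$ and depth $O(n^2)$, but none of width $d$ with fewer than $2^n-1$ neurons. Another, with $s$ regions, requires more than $s/(2d^2)$ maxout channels at every width below $d$.

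**INDEX TERMS** Deep learning, lower bounds, neural networks, piecewise quadratic functions, predictive control.

## I. INTRODUCTION

The optimal value function (OVF) of linear MPC with quadratic cost and polyhedral constraints is continuous and PWQ [2]. An NN intended to learn an OVF should therefore have a topology that can express such functions. Teichrib and Schulze Darup [1] derived suitable topologies by extending the state $x\in\mathbb R^n$ to the vector $\xi(x)$ of all

$$d:=\frac{n^2+3n}{2}$$

monomials of degree one and two. Two of their NNs have a width that is independent of the number of regions. One is a maxout NN with two neurons, which uses one channel per region of a refined partition [1, Thm. 6]. The other is a deep relu NN of width $d+3$ [1, Thm. 8]. We ask how far the latter width can be reduced, and whether there are useful topologies between these two.

Earlier results leave both questions open. The width $d+3$ is inherited from Hanin's construction for piecewise affine (PWA) functions [3], and the construction in [4] lowers it to $d+2$. We are not aware of a smaller published bound. At unrestricted width, two hidden relu layers suffice by [5], and the optimal depth for powers of relu is determined in [6]. For uniform approximation, width $n+1$ is enough [7].

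The classical lower bounds [7], [8] show that a relu NN must be wider than its input if it is to approximate every continuous function on a cube. They rest on the topology of level sets and do not apply here, because values are prescribed only on an $n$-dimensional surface in $\mathbb R^d$. Indeed, we will see that their conclusion fails for $n=1$.

Our main result is that, for $n\ge2$, there is an OVF that no relu NN of width $d$ represents, whatever its depth. The obstruction is algebraic. At width $d$, an inactive neuron removes one dimension from the space of quadratics available to later layers. We arrange finitely many vertices of the partition so that the first neuron to become inactive along certain test curves must remove a dimension that is still needed. A short construction shows that width $d+1$ suffices.

Maxout NNs escape this obstruction. With two channels, they represent every PWQ function at width $d$, that is, with no neuron beyond those that hold the input. Below width $d$, the number of channels must grow linearly with the number of regions. Finally, we show that relu NNs of width $d$ can require exponentially many neurons even for differentiable OVFs with box constraints.

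Section II collects background on PWQ functions, NNs, and MPC. Section III develops the tools, and Section IV derives the bounds from them. Section V evaluates the bounds for the state dimensions used in [1], and Section VI concludes.

### A. NOTATION

We write $[t]_+:=\max\{0,t\}$. The space $\mathcal P$ of real polynomials of degree at most two on $\mathbb R^n$ has dimension $d+1$. We identify its elements with affine functions of

$$\xi(x):=(x^\top,\ x_1^2,\ x_1x_2,\ \dots,\ x_n^2)^\top\in\mathbb R^d .$$

By polarization, the squares of affine functions span $\mathcal P$. All PWA and PWQ functions are continuous and have finitely many regions.

## II. PRELIMINARIES AND BACKGROUND

Let $\Omega\subset\mathbb R^n$ be a full-dimensional convex polytope. A continuous function $\varphi:\Omega\to\mathbb R$ is PWQ if $\Omega$ is the union of polyhedral regions

$$\mathcal R^{(i)}=\{x\mid h^{(i)}x+b^{(i)}\le0\},\qquad i\in\{1,\dots,s\},$$

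with nonempty, disjoint interiors, and $\varphi$ agrees on $\mathcal R^{(i)}$ with a local function $\varphi^{(i)}\in\mathcal P$. Extending the hyperplanes of all regions cuts $\Omega$ into full-dimensional cells, as in [1, Rem. 2]. We denote their number by $\hat s$.

### A. NEURAL NETWORKS

We consider the NNs of [1]. They have input $\xi(x)$, depth $l\geq1$ (the number of hidden layers), and an affine scalar output, denoted by $\Phi(x)$. Layer $i$ has $w_i$ neurons and receives only the output of the preceding layer. The width is $\max_i w_i$. A relu neuron applies $[\cdot]_+$ to one affine preactivation. A maxout neuron in layer $i$ returns the largest of $p_i$ affine preactivations, called channels [9]. Thus, relu NNs are special maxout NNs with two channels. An NN *represents* $\varphi$ if $\Phi=\varphi$ on $\Omega$.

We use two standard devices from [3]. First, one relu neuron can carry any bounded quantity through a layer, by adding a large bias that the next layer subtracts. Second, if $f$ is affine in the other carried quantities, then the update

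$$y\leftarrow\max\{y,f\}=f+[y-f]_+ \tag{1}$$

takes one layer and needs no neuron besides the one holding $y$.

### B. REPRESENTATION OF PWQ FUNCTIONS

Formula (3) below is [1, Thm. 5] for the refined partition. We derive it by the usual exact penalty argument, since we also need (2).

**Lemma 1:** Let $D^{(i)}(x):=\sum_j[h^{(i)}_jx+b^{(i)}_j]_+$. For all sufficiently large $K$,

$$\varphi=\max_{1\le i\le s}\{\varphi^{(i)}-KD^{(i)}\}\quad\text{on }\Omega. \tag{2}$$

Moreover, there are $q_i\in\mathcal P$ and affine functions $f_i$ of $x$ with

$$\varphi=\max_{1\le i\le\hat s}q_i-\max_{1\le i\le\hat s}f_i\quad\text{on }\Omega. \tag{3}$$

*Proof:* The function $\varphi^{(i)}-\varphi$ is Lipschitz on the convex set $\Omega$ and vanishes on $\mathcal R^{(i)}$. By Hoffman's bound [10], the distance from $x$ to $\mathcal R^{(i)}$ is at most a constant times $D^{(i)}(x)$. Hence $\varphi^{(i)}-KD^{(i)}\le\varphi$ for large $K$, with equality on $\mathcal R^{(i)}$. This proves (2).

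Let $e_j(x)=0$ be the extended hyperplanes, and put $H:=\sum_j[e_j]_+$. Describe each cell $C$ by the signs of all $e_j$. Its penalty is then $H-H_C$, where $H_C$ is the affine function that agrees with $H$ on $C$. Applying (2) to the cells gives $\varphi=\max_C\{\varphi_C+KH_C\}-KH$, where $\varphi_C$ is the local function on $C$. Since $H=\max_CH_C$ on $\Omega$, (3) follows. ■

### C. MODEL PREDICTIVE CONTROL

Our examples are instances of the optimal control problem (OCP) in [1, Eq. (12)] with horizon one and with identity matrices for the dynamics, the state weight, and the terminal weight:

$$V(x):=\min_{u\in\mathcal U,\ x+Bu\in\mathcal T}\ \|x\|_2^2+u^\top Ru+\|x+Bu\|_2^2,\qquad x\in\mathcal X:=[-1,1]^n. \tag{4}$$

Here, $R$ is positive definite and $\mathcal U$ is a polytope with the origin in its interior.

**Lemma 2:** For $j\in\{1,\dots,M\}$, let $c_j>0$, and let $g_j,g_j'$ be affine functions that are negative at the origin.

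(a) The function

$$V(x)=2\|x\|_2^2+\sum_{j=1}^Mc_j\max\{0,g_j(x),g_j'(x)\}^2 \tag{5}$$

is the OVF of an OCP (4) with $\mathcal T=\{0\}$.

(b) If $\sum_jc_j\|\nabla g_j\|_2^2<1$, then there is a $q_0\in\mathcal P$ such that the continuously differentiable function

$$V(x)=q_0(x)+\sum_{j=1}^Mc_j[g_j(x)]_+^2 \tag{6}$$

is the OVF of an OCP (4) with $M$ inputs, a box $\mathcal U$, and $\mathcal T=\mathbb R^n$.

*Proof:* Let $C>0$ be sufficiently large.

(a) Take $u=(u',\mu)\in\mathbb R^n\times\mathbb R^M$, $B=(I_n\ \ 0)$, and $R=\operatorname{diag}(I_n,c_1,\dots,c_M)$. Define $\mathcal U$ by $u'\in\mathcal X$ and

$$\max\{g_j(-u'),g_j'(-u')\}\le\mu_j\le C.$$

The terminal constraint forces $u'=-x$. Minimizing over each $\mu_j$ gives (5).

(b) Write $g_j(x)=r_j^\top x-\beta_j$ with $\beta_j>0$. Let $B$ have the columns $c_jr_j$, let $R:=\operatorname{diag}(c)-B^\top B$, and impose $-\beta_j\le u_j\le C$. The Cauchy–Schwarz inequality gives

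$$u^\top Ru\ge\Big(1-\sum_jc_j\|r_j\|_2^2\Big)\sum_jc_ju_j^2,$$

so $R$ is positive definite. The cost equals

$$2\|x\|_2^2-\sum_jc_j(r_j^\top x)^2+\sum_jc_j(u_j+r_j^\top x)^2 .$$

Minimizing over each $u_j$ gives (6). ■

## III. SIGNALS IN NARROW NETWORKS

A *signal* is a function obtained from elements of $\mathcal P$ by finitely many linear combinations and maxima. All quantities in our NNs are signals, and so are (5) and (6). We first describe what a narrow relu layer destroys and construct an OVF that cannot tolerate this loss. We then show how maxout layers avoid it.

### A. THE FIRST INACTIVE NEURON

We test signals along curves, a standard device in real algebraic geometry [11]. For affinely independent $a_0,\dots,a_n\in\mathbb R^n$ and $\sigma\in\{-1,1\}$, we call

$$\gamma(\varepsilon):=a_0+\sigma\varepsilon(a_1-a_0)+\sum_{j=2}^n\varepsilon^{2^j-1}(a_j-a_0) \tag{7}$$

a *probe* with *base* $a_0$ and *direction* $\sigma(a_1-a_0)$.

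Introduce coordinates $y$ by $x=a_0+\sum_{j\geq1}y_j(a_j-a_0)$, and put $y_0:=1$. Along $\gamma$, the monomial $y_iy_j$ equals $\pm\varepsilon^{2^i+2^j-2}$. These exponents are distinct for $0\le i\le j\le n$. Thus, every nonzero $q\in\mathcal P$ has a fixed nonzero sign at $\gamma(\varepsilon)$ for all small $\varepsilon>0$. We call $q$ positive or negative *along* $\gamma$ accordingly.

By induction, every signal $\psi$ agrees at $\gamma(\varepsilon)$, for all small $\varepsilon>0$, with a unique polynomial $\psi_\gamma\in\mathcal P$. The map $\psi\mapsto\psi_\gamma$ is linear. Moreover, $([\psi]_+)_\gamma$ equals $0$ if $\psi_\gamma$ is negative along $\gamma$, and equals $\psi_\gamma$ otherwise.

As in [7], we follow an input for as long as all neurons are active. Given a relu NN, replace every activation by the identity. Let $q_\nu\in\mathcal P$ be the resulting preactivation of the hidden neuron $\nu$, and let $q_{\rm out}$ be the resulting output. Define

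$$\mathcal W_\nu:=\operatorname{span}\big(\{1\}\cup\{q_\mu\mid\mu\ne\nu\text{ lies in the layer of }\nu\}\big).$$

If the width is at most $d$, then $\dim\mathcal W_\nu\le d$, and hence $\mathcal W_\nu\neq\mathcal P$.

**Lemma 3:** Let $\gamma$ be a probe and $\Phi$ a relu NN. If no $q_\nu$ is negative along $\gamma$, then $\Phi_\gamma=q_{\rm out}$. If $q_\nu$ is negative along $\gamma$ and no $q_\mu$ from an earlier layer is, then $\Phi_\gamma\in\mathcal W_\nu$.

*Proof:* Before the first layer that contains a negative polynomial, every activation acts as the identity along $\gamma$. This proves the first claim. In the second case, it shows that the preactivations in the layer of $\nu$ agree along $\gamma$ with the respective $q_\mu$. Neuron $\nu$ returns $0$, and every other neuron $\mu$ of that layer returns $0$ or $q_\mu$. Later layers only form affine combinations and replace some of them by $0$. Both operations preserve $\mathcal W_\nu$. ■

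### B. CONSTRUCTION OF A HARD VALUE FUNCTION

Lemma 3 alone gives no contradiction. A neuron may be inactive only on a small ball inside one region, or on a thin double cone whose apex is a vertex of the partition. Such sets may meet very few regions. We exploit the fact that a cone pointing from one vertex to another cannot stop before reaching it.

Let $n\ge2$. Fix a set $\mathcal A$ of $n+d+1$ nonzero points in the interior of $\mathcal X$, any $n+1$ of which are affinely independent. In particular, no three are collinear. For each ordered pair $(a_0,a_1)$ of distinct points of $\mathcal A$ and each sign $\sigma$, choose one probe (7) with $a_2,\dots,a_n\in\mathcal A$. Let $\Gamma$ be the finite set of these probes.

A *fan* is a set of $d+1$ probes from $\Gamma$ with a common base whose directions are pairwise nonparallel and lie in an open half-space $\{v\mid r^\top v<0\}$.

**Lemma 4:** If $q\in\mathcal P$ is negative along one probe of $\Gamma$, then it is negative along all probes of some fan.

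*Proof:* Let $q$ be negative along the probe (7). We first find a point $a\in\mathcal A$ with

$$q(a)<0\qquad\text{or}\qquad q(a)=0,\ \ \nabla q(a)\ne0. \tag{8}$$

By continuity, $q(a_0)\le0$. If $a_0$ violates (8), then $q$ and its gradient vanish at $a_0$. In the coordinates introduced after (7), we then have $q=y^\top Sy$ with a symmetric matrix $S\ne0$. Let $j$ be the smallest index of a nonzero row of $S$. Only $y_j,\dots,y_n$ occur in $q$, so

$$q(\gamma(\varepsilon))=\varepsilon^{2(2^j-1)}\big(S_{j,j}+o(1)\big).$$

Hence $S_{j,j}\le0$. The point $a_j$ corresponds to the $j$-th unit vector. There, $q$ has the value $S_{j,j}$, and its gradient with respect to $y$ is twice the $j$-th row of $S$. Thus, $a_j$ satisfies (8).

Now fix $a$ as in (8). Put $r:=\nabla q(a)$ if $q(a)=0$, and take any $r\ne0$ otherwise. The hyperplane $r^\top(x-a)=0$ contains at most $n$ points of $\mathcal A$. Choose $d+1$ points $a'\in\mathcal A$ outside it. For each, select the probe of $\Gamma$ with base $a$ and direction $v=\pm(a'-a)$ such that $r^\top v<0$. These probes form a fan, because no three points of $\mathcal A$ are collinear. Along each of them, $q$ equals $q(a)+\varepsilon\nabla q(a)^\top v+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. ■

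**Lemma 5:** For $n\geq2$, there is an OVF $V$ of the form (5) such that, for every fan $\{\gamma_0,\dots,\gamma_d\}$, the polynomials

$$1,\quad V_{\gamma_1}-V_{\gamma_0},\quad\dots,\quad V_{\gamma_d}-V_{\gamma_0} \tag{9}$$

form a basis of $\mathcal P$.

*Proof:* The span of (9) does not depend on the numbering of the probes. We first treat a single fan with base $a$. Rescale its directions so that $r^\top v_k=-1$. They are then distinct, so we can choose a vector $b$ and a numbering with $b^\top v_0<\dots<b^\top v_d$.

For $k\in\{1,\dots,d\}$, consider affine functions $e$ with

$$e(a)=0,\qquad\nabla e^\top v_k>0,\qquad\nabla e^\top v_j<0\quad\text{for all }j<k.$$

They form an open subset of the affine functions vanishing at $a$. This subset is nonempty, since we may take $\nabla e=b+\theta r$ with $b^\top v_{k-1}<\theta<b^\top v_k$. For each such $e$, consider affine functions $f$ with $f(a)>0$ and $f(0)<-|e(0)|$. They form a nonempty open set because $a\ne0$. Consequently, the products $ef$ span $\{q\in\mathcal P\mid q(a)=0\}$. Together with $1$, they span $\mathcal P$.

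The functions $g:=(f+e)/2$ and $g':=(f-e)/2$ are negative at the origin and positive at $a$. Near $a$,

$$\psi:=\max\{0,g,g'\}^2=(g')^2+f\,[e]_+ .$$

Thus, $\psi_{\gamma_j}=(g')^2$ for $j<k$ and $\psi_{\gamma_k}=(g')^2+ef$. Adding $\psi$ to $V$ leaves the first $k-1$ differences in (9) unchanged and adds $ef$ to the $k$-th.

Start with $V=2\|x\|_2^2$ and proceed for $k=1,\dots,d$. The span of $1$ and the first $k-1$ differences is a proper subspace of $\mathcal P$, so some product $ef$ lies outside it. If the $k$-th difference lies inside it, add the corresponding $\psi$. After step $d$, (9) is a basis for this fan.

Finally, collect the terms $\psi$ used for all fans, and form (5) with variable weights $c\in\mathbb R^M$. For each fan, the determinant of the coefficient matrix of (9) is a polynomial in $c$. We have shown that it is nonzero at some $c\in\{0,1\}^M$. There are finitely many fans, so all these determinants are nonzero for almost every $c$ with positive entries. ■

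### C. IN-PLACE COMPUTATION WITH MAXOUT LAYERS

We call a map $\mathbb R^k\to\mathbb R^k$ *in-place* if it is a composition of affine maps and of steps that replace one coordinate by the maximum of two affine functions of all coordinates. A maxout NN with width $k$ and two channels computes every such map. Minima are available through sign changes.

The following lemmas use three known ideas: additive coupling [12], undoing an intermediate computation [13], and writing a monotone univariate PWA function as a composition of maps with one kink (see, e.g., [14]). We need an exact version in which the kinks depend on the other coordinates.

**Lemma 6:** Let $F(z,t)=\max_{0\le j\le m}\{\alpha_jt+f_j(z)\}$ with $\alpha_0<\dots<\alpha_m$ and PWA functions $f_j$. Then there are PWA functions $b_1\le\dots\le b_m$ with

$$F(z,t)=f_0(z)+\alpha_0t+\sum_{j=1}^m(\alpha_j-\alpha_{j-1})[t-b_j(z)]_+ . \tag{10}$$

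*Proof:* Define

$$b_j:=\min_{k\ge j}\ \max_{i<j}\ \frac{f_i-f_k}{\alpha_k-\alpha_i}.$$

Then $t\ge b_j(z)$ holds exactly when the maximum defining $F$ is attained at an index $k\ge j$. Equivalently, the right derivative of $F$ with respect to $t$ is at least $\alpha_j$. Hence the $b_j$ are ordered, and both sides of (10) have the same right derivative. They also agree for sufficiently negative $t$. ■

**Lemma 7:** For every PWA function $f:\mathbb R^k\to\mathbb R$, the shear $(z,t)\mapsto(z,t+f(z))$ is in-place.

*Proof:* We use induction on $k$. For $k=0$, the shear is a translation. For $k\geq1$, write $z=(z',\tau)$ with scalar $\tau$. Every PWA function is a difference of two maxima of affine functions [15]. In each maximum, group the terms by their slope in $\tau$ and apply Lemma 6. This yields

$$f(z)=f_0(z')+\alpha\tau+\sum_j\lambda_j[\tau-b_j(z')]_+$$

with PWA functions $f_0$ and $b_j$. We add these terms to $t$ one at a time. The first is covered by the induction hypothesis, and the second is linear. For each remaining term, perform

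$$\tau\leftarrow\tau-b_j(z'),\qquad t\leftarrow t+\lambda_j[\tau]_+,\qquad\tau\leftarrow\tau+b_j(z').$$

The outer steps are in-place by induction. The middle step takes the maximum or minimum of $t$ and $t+\lambda_j\tau$. ■

**Lemma 8:** Let $F$ be as in Lemma 6 with $\alpha_0<0<\alpha_m$. Then $(z,t)\mapsto(z,F(z,t))$ is in-place.

*Proof:* For a PWA function $b$ and $\mu,\lambda\in\mathbb R$, let $T(b,\mu,\lambda)$ keep $z$ and perform

$$t\leftarrow b(z)-\mu[b(z)-t]_++\lambda[t-b(z)]_+ .$$

This map fixes $t=b(z)$, has slope $\mu$ to the left of that point, and has slope $\lambda$ to the right. It is in-place: subtract $b(z)$ using Lemma 7, take the maximum or minimum of $\mu t$ and $\lambda t$, and add $b(z)$ again.

A term $f_j$ with $\alpha_j=0$ can be included at the very end by $T(f_j,0,1)$. We may therefore assume that no slope vanishes. Choose $r$ with $\alpha_{r-1}<0<\alpha_r$, take the $b_j$ from Lemma 6, and apply, in this order,

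1. $T(b_j,\,1,\,\alpha_j/\alpha_{j-1})$ for $j=m,m-1,\dots,r+1$;
2. $T(b_j,\,\alpha_{j-1}/\alpha_j,\,1)$ for $j=1,2,\dots,r-1$;
3. $T(b_r,\,\alpha_{r-1},\,\alpha_r)$.

The maps in steps 1 and 2 are increasing in $t$. Fix $z$, put $b_0:=-\infty$ and $b_{m+1}:=\infty$, and let $b_k<t<b_{k+1}$.

Suppose that $k\ge r$. The maps of step 1 with $j>k$ fix $t$. Each map with $j\le k$ receives a point to the right of $b_j$ and keeps it there. Together, these maps multiply the slope by $\alpha_k/\alpha_r$. Step 2 has no effect, and step 3 multiplies the slope by $\alpha_r$. If $k<r$, step 1 has no effect, and steps 2 and 3 likewise contribute the factors $\alpha_k/\alpha_{r-1}$ and $\alpha_{r-1}$.

In both cases, the composition has slope $\alpha_k$, as does $F$. It is continuous and fixes $b_r(z)$. A shear by the PWA function $F(z,b_r(z))-b_r(z)$ therefore turns it into $F$. ■

## IV. MINIMUM WIDTH FOR PWQ FUNCTIONS

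### A. RELU NEURAL NETWORKS

The upper bound rests on a feature of (3) that [1, Thm. 8] does not use: the second maximum does not involve the quadratic monomials.

**Proposition 9:** Every PWQ function is represented by a relu NN of width $d+1$ and depth at most $2\hat s$.

*Proof:* Carry $\xi$ in $d$ neurons, and compute the first maximum in (3) in one further neuron using (1). Then discard the quadratic monomials. Carry $x$ and the first maximum while computing the second one by (1). This phase uses $n+2\le d+1$ neurons. Each phase takes at most $\hat s$ layers, and the output is the difference of the two maxima. ■

**Theorem 10:** For every $n\ge2$, there is an OCP (4) whose OVF is not represented by any relu NN of width at most $d$, regardless of its depth.

*Proof:* Take $V$ from Lemma 5, and suppose that such an NN $\Phi$ represents it. The probes start in the interior of $\mathcal X$, so $\Phi_\gamma=V_\gamma$ for all $\gamma\in\Gamma$.

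Fans exist, as Lemma 4 with $q=-1$ shows. Hence the $V_\gamma$ are not all equal. By Lemma 3, some $q_\nu$ is therefore negative along some probe of $\Gamma$. Choose such a neuron $\nu$ in the earliest possible layer.

By Lemma 4, $q_\nu$ is negative along all probes of a fan. By the choice of $\nu$, no polynomial from an earlier layer is negative along any of them. Lemma 3 gives $V_\gamma\in\mathcal W_\nu$ for every probe of this fan. Thus, $\mathcal W_\nu$ contains the basis (9), which contradicts $\dim\mathcal W_\nu\le d$. ■

*Remark 1:* Theorem 10 remains true if $\xi$ is replaced by any vector of functions that are real analytic on $\mathbb R^n$, for example monomials of higher degree. Each region contains an open set on which every activation acts as the identity or as zero. There, the local function of $V$ is a linear combination of $1$ and the first-layer preactivations. By analyticity, this identity holds everywhere. The local functions and $1$ span $\mathcal P$, so $w_1\le d$ forces all first-layer preactivations to lie in $\mathcal P$. The NN can thus be rewritten with input $\xi$.

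The assumption $n\ge2$ cannot be dropped, as the next result shows. Its proof is given in the appendix.

**Proposition 11:** For $n=1$, every PWQ function is represented by a relu NN of width $d=2$.

The construction behind Theorem 10 uses kinks of the OVF. We do not decide whether width $d$ suffices for all differentiable PWQ functions. However, if it does, the required size can be exponential.

**Theorem 12:** For all $n\geq1$ and $M\ge d$, there is an OCP (4) with $M$ inputs, box constraints, and a continuously differentiable OVF $V$ such that the following holds. A relu NN of width $d+2$ and depth $2M$ represents $V$, whereas any relu NN of width at most $d$ that represents $V$ has at least

$$\Big(\frac{M}{3d}\Big)^n-1$$

hidden neurons. For $M=6d$, this bound is $2^n-1$.

*Proof:* Choose affine functions $g_1,\dots,g_M$ whose zero sets are in general position and avoid the origin, and such that any $d$ of the squares $g_j^2$ form a basis of $\mathcal P$ together with $1$. Since squares span $\mathcal P$, these requirements exclude only a proper algebraic set of coefficients. Change signs so that $g_j(0)<0$, and rescale $x$ so that every cell of the arrangement meets the interior of $\mathcal X$.

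An arrangement of $k$ hyperplanes has at most $\sum_{i\le n}\binom ki$ cells, with equality in general position [16]. Thus, (6) has $s\ge\binom Mn\geq(M/n)^n$ regions. Each region has a sign pattern $\chi\in\{0,1\}^M$ and the local function $q_0+\sum_j\chi_jc_jg_j^2$.

Let the columns of $G\in\mathbb R^{d\times M}$ contain the nonconstant coefficients of the $g_j^2$. All maximal minors of $G$ are nonzero. For every $E\in\{-1,0,1\}^{M\times d}$ of rank $d$, the Cauchy–Binet formula gives

$$\det(G\operatorname{diag}(c)E)=\sum_{|J|=d}\det(G_{:,J})\det(E_{J,:})\prod_{j\in J}c_j,$$

which is a nonzero polynomial in $c$. Choose positive weights for which all these finitely many polynomials are nonzero and Lemma 2(b) applies.

Let $\mathcal W$ be a proper subspace of $\mathcal P$ containing $1$, and consider the regions whose local functions lie in $\mathcal W$. The affine hull of their patterns has dimension at most $d-1$. Otherwise, $d$ independent differences of patterns would form a matrix $E$ as above, and the corresponding differences of local functions would span $\mathcal P$ together with $1$. Hence some $d-1$ coordinates distinguish these patterns. The regions therefore lie in different cells of an arrangement of $d-1$ hyperplanes, and their number is at most

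$$\sum_{i\le n}\binom{d-1}{i}\le\Big(\frac{3d}{n}\Big)^n .$$

Now let a relu NN of width at most $d$ with $L$ hidden neurons represent $V$. Choose a probe based in the interior of each region. By Lemma 3, every local function lies in one of the $L$ spaces $\mathcal W_\nu$ or in $\operatorname{span}\{1,q_{\rm out}\}$. All of these are proper subspaces containing $1$. Thus, $(L+1)(3d/n)^n\ge(M/n)^n$, which is the lower bound.

For the upper bound, choose $K$ with $|g_j|\le K$ on $\mathcal X$ for all $j$. Then

$$[g_j]_+^2=[g_j^2+Kg_j]_+-K[g_j]_+\quad\text{on }\mathcal X.$$

Carry $\xi$ in $d$ neurons, evaluate one of these $2M$ relu terms per layer in a further neuron, and accumulate their weighted sum in the last neuron. The output layer adds $q_0$. ■

### B. MAXOUT NEURAL NETWORKS

**Theorem 13:** For every $n\geq1$, every PWQ function is represented by a maxout NN of width $d$ with two channels per neuron.

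*Proof:* Split $\xi=(z,t)$ with $t=x_n^2$. The vector $z$ contains $x$, so each term in (2) has the form $\alpha t+f(z)$ with a PWA function $f$. Include the additional terms $t-C$ and $-t-C$, where $C$ is so large that the maximum is unchanged on $\xi(\Omega)$. After merging terms with equal slopes, we obtain a function $F$ as in Lemma 8 with $F(\xi(x))=\varphi(x)$ on $\Omega$. The NN computes $(z,F(z,t))$ in place and outputs the last coordinate. ■

Because of the recursion in Lemma 7, this NN may be very deep, and we claim no polynomial bound on its depth. Below width $d$, no depth can compensate for having few channels.

**Theorem 14:** For all $n\geq1$ and $s\ge d+1$, there are a constant $\kappa>0$ and an OCP (4) with box constraints whose OVF $V$ is continuously differentiable, has $s=\hat s$ regions, and has the following property. Every maxout NN with

$$w_1<d\qquad\text{and}\qquad p_1\le\frac{s}{2w_1(w_1+1)} \tag{11}$$

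satisfies

$$\max_{x\in\mathcal X}|V(x)-\Phi(x)|\ \ge\ \kappa\prod_{i=1}^lp_i^{-2w_i}\ >0. \tag{12}$$

*Proof:* We use (6) with $M=s-1$, equal small weights, and $g_j$ close to $x_1-j/s$. For sufficiently small perturbations, the hyperplanes do not intersect within $\mathcal X$. Moreover, every segment that crosses $\mathcal X$ parallel to the first axis meets each of the $s$ regions in an interval of length at least $1/(2s)$. The local functions are $V^{(i)}=q_0+c_1\sum_{j<i}g_j^2$.

We choose the perturbations such that, for all $i_0<\dots<i_d$, the polynomial $1$ and the $d$ differences $V^{(i_k)}-V^{(i_{k-1})}$ are linearly independent. This is possible because these differences involve disjoint, nonempty groups of the $g_j$. Their determinant is a polynomial in the coefficients of the $g_j$, and it is nonzero if each group consists of one suitable function and otherwise of zeros.

Equip $\mathcal P$ with the maximum norm on $\mathcal X$. There is an $\eta>0$ such that all these independence relations survive when each $V^{(i)}$ is changed by less than $\eta$. Consequently, if $w<d$, a subspace of dimension at most $w+1$ that contains $1$ is closer than $\eta$ to at most $w+1$ local functions.

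Consider an NN satisfying (11), and put $w:=w_1$ and $p:=p_1$. The *activation pattern* at $x$ selects the maximal channel of smallest index in each neuron. There are at most $\Pi:=\prod_ip_i^{w_i}$ patterns. Let $\mathcal W(x)$ be the span of $1$ and the $w$ channels selected in the first layer. On the set of points with a given pattern, $\Phi$ agrees with one polynomial from $\mathcal W(x)$.

The maximum of $p$ univariate quadratics has at most $2p-1$ pieces [17]. Hence, outside a finite set, $\mathcal W(x)$ takes at most $2w(p-1)+1$ values on each of the segments above. By (11),

$$(w+1)\big(2w(p-1)+1\big)<s .$$

Thus, on each segment, there is a region whose local function has distance at least $\eta$ from all these spaces. By Fubini's theorem, the points $x$ whose local function has distance at least $\eta$ from $\mathcal W(x)$ fill at least the fraction $1/(4s)$ of $\mathcal X$.

Split these points by region and activation pattern. One part $\mathcal E$ has relative volume $\lambda\ge1/(4s^2\Pi)$. On $\mathcal E$, the error $V-\Phi$ agrees with a single polynomial $q\in\mathcal P$ of norm at least $\eta$. For polynomials of degree at most two, the multivariate Remez inequality [18] states that

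$$\max_{\mathcal X}|q|\le(4n/\lambda)^2\sup_{\mathcal E}|q| .$$

This gives (12) with $\kappa:=\eta/(16ns^2)^2$. ■

By (3), two neurons with $s$ channels represent this OVF. Theorem 14 shows that every width below $d$ requires more than $s/(2d^2)$ channels. For this example, the channel count in [1, Thm. 6] can therefore be reduced by at most a factor that depends only on $n$, until it drops to two at width $d$. By (12), NNs of bounded width and bounded channel count that satisfy (11) also need depth at least of order $\log(1/\varepsilon)$ to reach the error $\varepsilon$.

**Corollary 15:** The smallest width at which NNs with input $\xi$ represent all PWQ functions on polytopes in $\mathbb R^n$ is

- $d+1=\binom{n+2}{2}$ for relu activation and $n\ge2$;
- $2$ for relu activation and $n=1$;
- $d$ for maxout activation with at most $p$ channels, for every fixed $p\ge2$ and every $n\ge1$.

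*Proof:* The upper bounds are Propositions 9 and 11 and Theorem 13. The first lower bound is Theorem 10. The other two follow from Theorem 14 with $s=2d^2p$, where $p=2$ for relu activation. ■

## V. EXAMPLES

Table 1 evaluates the bounds for $n=1$ and for the state dimensions in the experiments of [1]. The entries are worst-case values, so a particular OVF may admit a narrower NN.

**TABLE 1.** Widths for PWQ functions in $n$ variables.

| | $n=1$ | $n=2$ | $n=3$ | $n=10$ |
|---|---|---|---|---|
| Exact, relu, sufficient by [1] | 5 | 8 | 12 | 68 |
| Exact, relu, minimum | 2 | 6 | 10 | 66 |
| Exact, maxout with fixed $p\geq2$, minimum | 2 | 5 | 9 | 65 |
| Approximate, relu, sufficient by [7] | 2 | 3 | 4 | 11 |

For $n=10$, the width of 68 used in [1] can be lowered by exactly two without losing the guarantee of exact representation. Theorem 12 shows how much the last few neurons can matter. With $M=1950$, it provides a differentiable OVF that is represented by 3900 layers of width 67, that is, by 261,300 neurons. Any representation of width 65 would need at least $10^{10}-1$ neurons.

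## VI. CONCLUSION AND SUMMARY

We determined the minimum width of relu NNs, and of maxout NNs with a fixed number of channels, that represent all PWQ functions on polytopes from the monomials of degree one and two. For $n\ge2$, the relu width of [1] can be reduced from $d+3$ to $d+1$ and no further, even for OVFs of linear MPC. Maxout NNs save exactly one more neuron. Below width $d$, their worst-case number of channels grows at least linearly with the number of regions.

Two questions remain open. The first is whether relu width $d$ suffices for all differentiable PWQ functions when $n\geq2$, at the cost established in Theorem 12. The second is whether the minimum widths can be attained with a depth that is polynomial in both $n$ and $s$.

## APPENDIX

*Proof of Proposition 11:* Choose knots $t_0<\dots<t_m$ with $\Omega=[t_0,t_m]$ such that, on each interval $I_k:=[t_{k-1},t_k]$, the function $\varphi$ is a single quadratic that is constant or strictly monotone. In the monotone case, let $\psi_k\in\mathcal P$ be the affine rescaling of the values of this quadratic that satisfies $\psi_k(t_{k-1})=t_{k-1}$ and $\psi_k(t_k)=t_k$. In the constant case, let $\psi_k(x):=x$. In both cases, $\psi_k$ maps $I_k$ onto itself. Define $\theta:=\psi_k$ on $I_k$. Then $\varphi=f\circ\theta$, where $f$ is the PWA interpolant of $\varphi$ at the knots.

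We first compute $\theta$. Regard $\psi_k$ and $e_k(x):=(x-t_{k-1})(x-t_k)$ as affine functions on the $\xi$-plane. The zero set of $e_k$ is the line through $\xi(t_{k-1})$ and $\xi(t_k)$. On this line, $\psi_k$ equals the first coordinate, because the two agree at both points. Thus, $(e_k,\psi_k)$ is an affine coordinate system. Let $T_k$ replace $e_k$ by $[e_k]_+$ and keep $\psi_k$. On bounded sets, one relu layer of width two computes $T_k$.

For $x\in I_k$, the map $T_k$ sends $\xi(x)$ to the point with first coordinate $\theta(x)$ on the chord from $\xi(t_{k-1})$ to $\xi(t_k)$. It fixes the half-plane $e_k\ge0$, which contains the arcs and chords of all other intervals. Hence the first coordinate of $T_m\circ\dots\circ T_1(\xi(x))$ is $\theta(x)$.

It remains to evaluate $f$ at width two, which is known to be possible (see, e.g., [19]). Write $f(\theta)=\beta_0+\sum_{k=1}^m\beta_ky_k$ with $y_k:=[\theta-t_{k-1}]_+$. One neuron generates the $y_k$ through $y_{k+1}=[y_k-(t_k-t_{k-1})]_+$, and the other accumulates the sum. ■
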